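# A sharp mesh threshold for the Morse indices of discretized excited states of Bose–Einstein condensates in a one-dimensional box

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained gentlest ascent dynamics (CGAD) of Liu, Xie and Yuan selects an excited state by its Morse index. In this paper, it is determined how fine a uniform grid must be for the discrete energy to have the correct index. The setting is that of real states in a one-dimensional box with a large repulsive interaction $\beta$. The cubic term is collocated, and the Laplacian is replaced by the sine-pseudospectral operator or by a central difference of any order. For the $k$-th excited state, with $k$ fixed, the critical number of grid intervals is proved to be
$$\frac{2\beta}{(k+1)\pi^2}+\frac{5}{2\pi^2}\sqrt\beta\,\log\beta+O(\sqrt\beta),$$
although the layers of the state have width $\beta^{-1/2}$. The first two terms do not depend on the scheme. Above the threshold, the corresponding energy band contains one state up to sign, and its index is $k$. On grids below the threshold that still resolve the layers, it contains states of every index from $0$ to $k$. These states are counted asymptotically. For $k=1$, the third term of the grid size at which the antisymmetric state changes its index is also found.

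**Keywords:** Morse index, constrained gentlest ascent dynamics, Bose–Einstein condensates, spurious states, grid pinning

## 1. Introduction

Excited states of a Bose–Einstein condensate (BEC) are critical points of the Gross–Pitaevskii (GP) energy under a normalization constraint. Liu, Xie and Yuan [1] extended the gentlest ascent dynamics of E and Zhou [2] to constrained problems. They proved that the linearly stable steady states of their CGAD are nondegenerate saddle points of a prescribed Morse index. With a sine-pseudospectral discretization, they computed one state of each index $1,\dots,9$ in a one-dimensional box, for $\beta$ up to $102400$, and observed that the energy increases with the index. Later work includes an application to dipolar condensates [3] and a convergence analysis of time-discrete constrained saddle dynamics [4].

A computation sees only the index of the discrete energy. For a fixed nondegenerate state this index is eventually correct as the mesh is refined; see Zhang, Zheng and Zhu [5] for a result on index preservation in saddle dynamics. For rotating ground states, Henning, Persson and Pilichos [6] obtained a sufficient resolution condition that involves the spectral gap of the Hessian. Such results do not say how many grid points are necessary. Li, Quan, Tang and Yang [7] described another source of incorrect steady states, namely round-off errors.

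Two known effects compete here. Transition layers attract each other with an exponentially small force, as shown by Carr and Pego [8] and Fusco and Hale [9]. A lattice tends to pin them; see [10, 11] for slow motion and pinning in discrete Allen–Cahn equations. The pinning energy is called the Peierls–Nabarro barrier. Jenkinson and Weinstein [12] proved exponentially small upper bounds for it in the case of bright solitons. For dark solitons of the three-point scheme, the loss of translation invariance has been studied by exponential asymptotics [13] and by multiprecision computation [14]. A necessary mesh condition requires a lower bound on the barrier, for several interacting layers and for operators as nonlocal as the pseudospectral one.

In this paper, we prove such a bound and find the resulting threshold for real states in the one-dimensional box. Fix $k\ge1$ and one of the schemes of section 2, let $N$ be the number of grid intervals, and set
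$$N_k=\frac{2\beta}{(k+1)\pi^2}+\frac{5}{2\pi^2}\sqrt\beta\,\log\beta. \tag{1.1}$$
For large $\beta$, the $k$-th energy band has the correct structure when $N\ge N_k+C\sqrt\beta$. When $C\sqrt\beta\le N\le N_k-C\sqrt\beta$, it contains states of all indices $0,\dots,k$ (Theorem 4.1). If $N/\sqrt\beta\to\infty$ and $N/N_k\to t<1$, each of these indices is carried by a number of states of order $N^k$ (Theorem 4.2). Thus the Morse index requires about the square of the number of points that resolves the layers, and spectral accuracy gives no advantage over the three-point scheme in the two leading terms.

Our reduction to layer positions follows the idea of [8, 9], and the separation of an aliasing term in Fourier space appears in [12]. Estimates near a complex singularity, Borel-transformed inner equations and positivity arguments for them come from the theory of separatrix splitting [15, 16, 17]; see also [18]. The additional observation used here is that, after a suitable kink is truncated at the Nyquist frequency, the aliasing term alone gives the barrier to leading order, as an integral of a positive function.

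The paper is organized as follows. Section 2 introduces the discrete problem. In section 3, it is reduced to a function of the layer positions. The threshold and the count are proved in section 4. Section 5 gives the consequences for the CGAD and for the first excited state, and section 6 contains concluding remarks. Two lemmas on a single kink are proved in the appendices.

## 2. Discrete states and Morse indices

The GP energy in the box is
$$E(\phi)=\int_0^1\Big(\frac12\phi'^2+\frac\beta2\phi^4\Big)dx,\qquad \phi\in H_0^1((0,1);\mathbb R),\quad \|\phi\|_{L^2}=1.$$
We recall some classical facts for comparison only. The constrained critical points are $\pm\phi_k$, $k\ge0$, where $\phi_k$ has the interior zeros $i/(k+1)$, $1\le i\le k$. At fixed chemical potential, $\phi_k$ is nondegenerate of index $k$ [19]. The same holds under the constraint, because the mass increases with the chemical potential. Moreover, $E(\phi_k)=\beta/2+\frac43(k+1)\sqrt\beta+O(1)$ [20].

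**Definition 2.1.** A symbol $p$ is *admissible* if either $p(\theta)=\theta^2$, or $p$ is even, real-analytic and $2\pi$-periodic, with $p(\theta)=\theta^2+O(\theta^4)$ and $p>0$ on $(0,\pi]$.

Let $X_N=\operatorname{span}\{\sin\pi jx:1\le j<N\}$, and define
$$-\Delta_N\sin\pi jx=N^2p(\pi j/N)\sin\pi jx.$$
The choice $p=\theta^2$ is the sine-pseudospectral method used in [1]. The three-point scheme, the standard central differences of higher order with odd reflection at the walls, and Numerov's scheme are also admissible. The discrete energy is
$$E_N(\phi)=-\frac12\int_0^1\phi\,\Delta_N\phi\,dx+\frac{\beta}{2N}\sum_{j=1}^{N-1}\phi(j/N)^4,\qquad\phi\in X_N.$$

**Definition 2.2.** A *discrete state* is a critical point of $E_N$ on the unit $L^2$ sphere of $X_N$. Its *Morse index* and *nullity* are those of the Hessian on this sphere. The *$k$-th band* $\mathcal S_k$ is the set of discrete states with
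$$\Big|E_N(\phi)-\frac\beta2-\frac43(k+1)\sqrt\beta\Big|\le\frac12\sqrt\beta.$$

Discrete states are the normalized solutions of $-\frac12\Delta_N\phi+\beta\phi^3=\mu\phi$ at the grid points. Throughout, an admissible $p$ and an integer $k\ge1$ are fixed, and $n=k+1$. Constants depend only on $p$ and $k$ unless stated otherwise.

## 3. Reduction to the layer positions

### 3.1. A smooth kink adapted to the scheme

For a small parameter $h>0$, put
$$K=\pi/h,\qquad p_h(\xi)=h^{-2}p(h\xi),\qquad W(u)=\tfrac12(1-u^2)^2.$$
We write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$ and $D=-\mathrm i\partial_x$. Let
$$\chi(\xi)=c\int_{-3K/2}^{3K/2}e^{-(\xi-s)^2}ds,\qquad m=\frac{\chi}{p_h+4},$$
where $c$ is chosen so that $\chi(0)=1$. In the strip $|\operatorname{Im}\xi|\le3$,
$$|\chi|\le Ce^{-(|\operatorname{Re}\xi|-3K/2)_+^2},\qquad |1-\chi|\le C|\xi|^2e^{-K^2/20}\ \text{ if }|\operatorname{Re}\xi|\le 5K/4. \tag{3.1}$$
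The following two lemmas are proved in Appendices A and B.

**Lemma 3.1.** *For small $h$ there are a number $\kappa=2+O(h^2)$ and an odd holomorphic function $U$, real on $\mathbb R$, such that*
$$\hat U=m\big(4\hat U-\widehat{W'(U)}\big). \tag{3.2}$$
*Uniformly for $|\operatorname{Im}z|\le\pi/4$,*
$$|U(z)-\tanh z|\le Ch^2e^{-3|\operatorname{Re}z|/2},\qquad |1-U(z)|\le Ce^{-\kappa\operatorname{Re}z},$$
*and $e^{\kappa z}(1-U(z))\to2$ as $h\to0$ and $\operatorname{Re}z\to+\infty$. The number $\sigma(h)=\int_{\mathbb R}(1-U^2)=2+O(h^2)$ is continuous in $h$.*

**Lemma 3.2.** *The Volterra equation*
$$p\,b=2\,b*b*b\ \text{ on }[0,\pi],\qquad b(\theta)=1+O(\theta^2), \tag{3.3}$$
*has a unique continuous solution, and this solution is positive. There is a constant $\Lambda$ such that*
$$|\hat U(\xi)|+\xi^{-2}|\widehat{W'(U)}(\xi)|\le Ce^{\Lambda h\xi-\pi\xi/2},\qquad\xi\ge1. \tag{3.4}$$
*As $h\to0$, uniformly for $1\le\xi\le K$,*
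$$\hat U(\xi)=-2\pi\mathrm i\,e^{-\pi\xi/2}\big(b(h\xi)+o(1)+O(e^{-\pi\xi})\big). \tag{3.5}$$

Extend $b$ by zero outside $[0,\pi]$, and set
$$\Theta=\frac2{\pi^2}(b*b*b*b)(2\pi)>0,\qquad \gamma=\Theta K^3e^{-\pi K}. \tag{3.6}$$
For the pseudospectral method, $b=1$ and $\Theta=4\pi/3$.

### 3.2. Rescaling and approximate states

Let $\beta$ and $N/\sqrt\beta$ be large. By the intermediate value theorem, we can choose $L=\sqrt\beta+O(1)$ with
$$\beta=L\big(L-n\sigma(h)\big),\qquad h=L/N.$$
Write $\phi(x)=L\beta^{-1/2}u(Lx)$, and regard $u$ as an odd $2L$-periodic function. It belongs to the space $X$ of such functions with frequencies $|\xi|<K$. Let $\Pi$ be the projection onto $X$, and let $\langle u,v\rangle=\int_0^Luv$, without complex conjugation.

The constraint becomes $\langle u,u\rangle=\beta/L$, and a direct calculation gives
$$E_N(\phi)=\frac{L^3}{\beta}F(u)+E_*,\qquad E_*=\frac\beta2+O(1), \tag{3.7}$$
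with $E_*$ independent of $u$. Here $F(u)$ is $\frac12\langle p_h(D)u,u\rangle$ plus the trapezoidal sum of $W(u)$ with step $h$. Since $u^2$ and $u^4$ have frequencies below $2K$ and $4K$, respectively, $F=G+A$, where
$$G(u)=\frac12\langle p_h(D)u,u\rangle+\int_0^LW(u),\qquad A(u)=\int_0^Lu^4\cos2Kx=2\int_0^LW(u)\cos2Kx.$$
The functional $G$ is defined for all odd periodic $H^1$ functions. On $X$, its symbol $p_h(\xi)$ is comparable to $\xi^2$.

For $a=(a_1,\dots,a_k)\in\mathbb C^k$, set $a_0=0$, $a_n=L$, $a_{-j}=-a_j$ and $a_{j+2n}=a_j+2L$. Define
$$\ell_i=a_{i+1}-a_i,\qquad \ell=\min_i\operatorname{Re}\ell_i,\qquad \varepsilon=e^{-\kappa\ell},\qquad \Psi(a)=-16\sum_{i=0}^ke^{-\kappa\ell_i}.$$
From now on, $o(1)$ denotes a quantity that tends to zero as $h\to0$ and $\ell\to\infty$, uniformly in the other parameters. Let
$$U_a(x)=\sum_{j\in\mathbb Z}(-1)^j\big(U(x-a_j)+\operatorname{sgn}(j-i)\big),\qquad u_a=\Pi U_a.$$
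The sum does not depend on $i$, and it is odd and $2L$-periodic. Poisson summation applied to $U_a'$ gives
$$U_a(x)=\frac1{2L}\sum_{0\ne\xi\in\frac\pi L\mathbb Z}\hat U(\xi)\Sigma(\xi)e^{\mathrm i\xi x},\qquad \Sigma(\xi)=\sum_{j=-k}^n(-1)^je^{-\mathrm i\xi a_j}. \tag{3.8}$$
We split $G'(U_a)=e_a+r_a$, where
$$V_a=\sum_j(-1)^jW'(U(\cdot-a_j)),\qquad e_a=p_h(D)U_a+V_a,\qquad r_a=W'(U_a)-V_a.$$

**Lemma 3.3.** *Let $|\operatorname{Im}a_i|\le\rho\le1/4$ for all $i$, and put $\delta=e^{-(\pi/2-\rho)K}$ and $\partial_i=\partial/\partial a_i$. For small $h$ and large $\ell$:*

*(a) $\|F'(u_a)\|_{H^{-1}}+|\langle u_a,u_a\rangle-\beta/L|\le C(\varepsilon^{3/4}+K\delta)$;*

*(b) $G(u_a)=G(U_a)+O(\varepsilon^{3/2}+K^2\delta^2)$;*

*(c) $\langle r_a,\partial_iU_a\rangle=\partial_i\Psi+o(\varepsilon)$ and $\langle e_a,\partial_iU_a\rangle=O(\delta^2)$.*

*Proof.* By (3.2), $e_a$ has the expansion (3.8) with $\hat U$ replaced by $(\chi-1)(4\hat U-\widehat{W'(U)})$. Also $|\Sigma(\xi)|\le2ne^{\rho|\xi|}$. Hence (3.1), (3.4) and Parseval's identity give the second part of (c), together with
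$$\|e_a\|_2+\|U_a-u_a\|_2\le C\delta,\qquad\|U_a-u_a\|_{H^1}\le CK\delta. \tag{3.9}$$

Given a real $x$, let $\operatorname{Re}a_i$ be the nearest center, and put $y=x-a_i$. Write $(-1)^iU_a=U(y)+\tau$. Then $|\tau|\le Cs$, where $s=\sum_{j\ne i}e^{-\kappa|x-\operatorname{Re}a_j|}$. Since $W''(u)=4-6(1-u^2)$,
$$(-1)^ir_a=-6(1-U(y)^2)\tau+O(s^2).$$
Thus $|r_a|\le C\min(\varepsilon,e^{-2\kappa|\operatorname{Re}y|})$ and $\|r_a\|_2\le C\varepsilon^{3/4}$. Taylor's formula at $U_a$ and (3.9) now give (b).

For bounded $y$, Lemma 3.1 gives
$$\tau=2e^{-\kappa(\ell_{i-1}+y)}-2e^{-\kappa(\ell_i-y)}+o(\varepsilon).$$
We unfold the periodic sum and use dominated convergence. Since $\int e^{2y}\operatorname{sech}^4y\,dy=8/3$,
$$\langle r_a,\partial_iU_a\rangle=-(-1)^i\int_{\mathbb R}r_aU'(x-a_i)\,dx=32\big(e^{-\kappa\ell_{i-1}}-e^{-\kappa\ell_i}\big)+o(\varepsilon).$$
This proves (c).

Between two consecutive centers,
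$$1-U_a^2-\sum_j\big(1-U(x-a_j)^2\big)=-2\big(1-U(x-a_i)\big)\big(1+U(x-a_{i+1})\big),$$
up to an error of $L^1$ norm $O(\varepsilon)$. Therefore $\langle U_a,U_a\rangle=L-n\sigma+O(\varepsilon^{3/4})$, and the projection changes this by $O(\delta^2)$. This is the mass estimate in (a).

Finally,
$$F'(u_a)=2\Pi(V_a\cos2Kx)+O_{L^2}(\varepsilon^{3/4}+\delta).$$
By (3.4), the coefficient of the first term at a frequency $0<\xi<K$, normalized as in (3.8), is $O(K^2\delta e^{-(K-\xi)})$. Its $H^{-1}$ norm is therefore $O(K\delta)$. ∎

For real $a$, the square of this last residual is $O(K^2e^{-\pi K})$. The next lemma shows that the aliasing energy is larger by a factor $K$.

**Lemma 3.4.** *If $|\operatorname{Im}a_i|\le2h$ for all $i$, then*
$$A(u_a)=\gamma\Big(1+\sum_{i=1}^k\cos2Ka_i+o(1)\Big).$$

*Proof.* A contour shift gives
$$A(u_a)=\frac12e^{-\pi K}\int_{-L}^Lu_a(x-\mathrm i\pi/2)^4e^{-2\mathrm iKx}dx.$$
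Write $u_a(x-\mathrm i\pi/2)=v+\omega$, where $v$ contains the frequencies $1\le\xi<K$. By (3.4), $\|v\|_\infty+\|v\|_2^2\le CK$.

The function $\omega$ is bounded. Indeed, the coefficients of $u_a$ with $|\xi|\ge1$ have a bounded absolute sum. The remaining part of $u_a$ is thus bounded on $\mathbb R$, and it stays bounded on the shifted line because it has exponential type at most $1$.

The terms $\omega^4$ and $v\omega^3$ do not contain the frequency $2K$. The terms $v^2\omega^2$ and $v^3\omega$ contribute $O(K^2)$ to the integral. It remains to consider $v^4$. By (3.5),
$$v=-\mathrm i\sum_{j=-k}^n(-1)^jq(x-a_j)+o(K),\qquad q(x)=\frac\pi L\sum_{0<\xi<K}b(h\xi)e^{\mathrm i\xi x},$$
uniformly in $x$. The cubes of $v$ and of each $q(\cdot-a_j)$ have $L^1$ norm $O(K^2)$, so the error contributes $o(K^3)$.

If $|\operatorname{Im}z|\le2h$ and $\operatorname{dist}(\operatorname{Re}z,2L\mathbb Z)\ge1$, then $q(z)=o(K)$. To see this, approximate $b(\theta)e^{-\theta\operatorname{Im}z/h}$ uniformly by step functions and sum the geometric series. Hence products involving two different centers also contribute $o(K^3)$.

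The diagonal terms are Riemann sums:
$$\int_{-L}^Lq(x-a_j)^4e^{-2\mathrm iKx}dx=e^{-2\mathrm iKa_j}\,2L\Big(\frac\pi L\Big)^4\sum_{\xi_1+\dots+\xi_4=2K}\ \prod_{r=1}^4b(h\xi_r)=e^{-2\mathrm iKa_j}K^3(\Theta+o(1)).$$
Sum over $j$ and use $KL=\pi N$. ∎

### 3.3. The reduced energy

**Theorem 3.5.** *Fix a sufficiently large $R$, and let $\beta$ and $N/\sqrt\beta$ be sufficiently large in terms of $R$. There is a holomorphic function $\Phi$ near $\{\ell>R,\ |\operatorname{Im}a_i|\le h\}$, real for real $a$, with the following properties.*

*(a) The function $\tilde\Phi=\Phi-\gamma\sum_{i=1}^k\cos2Ka_i$ satisfies*
$$\nabla^j\tilde\Phi=\nabla^j\Psi+o(\varepsilon+K^j\gamma),\qquad j=1,2. \tag{3.10}$$

*(b) The real critical points of $\Phi$ correspond bijectively to the pairs $\pm\phi\in\mathcal S_k$. The correspondence preserves index and nullity, and $F(u)=\Phi(a)$. The function $u$ has exactly $k$ zeros in $(0,L)$, located at $a_i+o(1)$.*

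*Proof. Step 1: coercivity.* Let $Z_i=\partial_iu_a$. For real $a$, we claim that
$$F''(u_a)[w,w]\ge c\|w\|_{H^1}^2\quad\text{if }w\in X\text{ is real and }\langle w,Z_i\rangle=0\text{ for all }i. \tag{3.11}$$
An integration by parts gives $A''(u_a)[w,w]=O(h)\|w\|_{H^1}^2$. Put $\tilde w=\big((p_h(D)+4)/(D^2+4)\big)^{1/2}w$. Its $H^1$ norm is comparable to that of $w$, and $\|\tilde w-w\|_2\le Ch\|w\|_{H^1}$. Hence
$$F''(u_a)[w,w]=\int_0^L\tilde w'^2+\Big(4-6\sum_j\operatorname{sech}^2(x-a_j)\Big)\tilde w^2+o(\|w\|_{H^1}^2).$$
On the line, the operator $-\partial_x^2+4-6\operatorname{sech}^2x$ has spectrum $\{0,3\}\cup[4,\infty)$, and its kernel is spanned by $\operatorname{sech}^2x$. Up to $o(\|w\|_{H^1})$, the function $\tilde w$ is orthogonal to each $\operatorname{sech}^2(x-a_j)$; at the walls this follows from oddness. A quadratic partition of unity on the scale $\ell$, whose localization error is $O(\ell^{-2})\|\tilde w\|_2^2$, gives (3.11).

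*Step 2: construction of $\Phi$.* We solve the following system for $u=u_a+w$, with $w\in X$, and for multipliers $\nu,\lambda_1,\dots,\lambda_k$:
$$F'(u)=\nu L^{-1/2}u+\sum_i\lambda_iZ_i,\qquad L^{-1/2}\big(\langle u,u\rangle-\beta/L\big)=0,\qquad\langle w,Z_i\rangle=0. \tag{3.12}$$
It is given by a polynomial map from $H^1\times\mathbb C^{k+1}$ to $H^{-1}\times\mathbb C^{k+1}$ with uniformly bounded coefficients.

For real $a$, the vectors $L^{-1/2}u_a,Z_1,\dots,Z_k$ are bounded in $H^1$, and their Gram matrix is $\operatorname{diag}(1,\frac43,\dots,\frac43)+o(1)$. By (3.11), the linearization of (3.12) at zero has a uniformly bounded inverse. Its derivative in $a$ is bounded, so this remains true for $|\operatorname{Im}a_i|\le\rho_0$, with a fixed $\rho_0\in(0,1/4]$.

By Lemma 3.3(a) and the contraction principle, (3.12) has a solution of norm $O(\varepsilon^{3/4}+K\delta)$. It is holomorphic in $a$ and unique in a ball of fixed radius. Set $\Phi(a)=F(u_a+w(a))$. Taylor's formula and Lemma 3.3 give
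$$\Phi=G(U_a)+A(u_a)+\mathcal R,\qquad|\mathcal R|\le C(\varepsilon^{3/2}+K^2\delta^2),$$
for every $\rho\le\rho_0$.

We now apply Cauchy's estimates. If $\varepsilon\le K^{-5}$, discs of radius $h$ give
$$\nabla^j\mathcal R=O(K^{-1/2}\varepsilon+K^{j-1}\gamma),\qquad j=1,2.$$
If $\varepsilon>K^{-5}$, discs of radius $\rho_0/2$ give $\nabla^j\mathcal R=o(\varepsilon)$. For the two terms of $\partial_iG(U_a)$ in Lemma 3.3(c), use the radii $\rho_0/2$ and $h$, respectively. For the error in Lemma 3.4, use the radius $h$. This proves (a).

*Step 3: critical points give states.* Near $u_a+w(a)$, the equations $\langle u-u_a,Z_i(a)\rangle=0$ determine $a$ as a smooth function of $u$. This makes the sphere locally a fibration over $a$, with section $a\mapsto u_a+w(a)$. By (3.11) and (3.12), the section is a nondegenerate local minimum of $F$ on each fiber.

Thus $u_a+w(a)$ is a state exactly when $\nabla\Phi(a)=0$. In coordinates centered on the section, its Hessian is the direct sum of $\nabla^2\Phi$ and a positive form. Since $\Phi=\frac43n+o(1)$, the state lies in $\mathcal S_k$ by (3.7). Two parameters that give the same state up to sign differ by $o(1)$, and so they coincide by local uniqueness.

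*Step 4: every state in the band arises in this way.* It suffices to treat an arbitrary sequence of states in $\mathcal S_k$ with $h\to0$ and $L\to\infty$, passing to subsequences as needed.

By (3.7), $F(u)\le C$. Both the kinetic term and the trapezoidal sum are nonnegative, so $\|u'\|_2+\|u\|_\infty\le C$. An integration by parts gives $|A(u)|\le Ch(\int W(u))^{1/2}$. Hence $\int W(u)\le C$ and $A(u)\to0$.

Test the equation $F'(u)=\nu'u$ with $u$. Since $uW'(u)=4W(u)-2(1-u^2)$ and $\int_0^L(1-u^2)=n\sigma$, we get $\nu'=O(1/L)$. The equation then gives $\|u''\|_2\le C$. Each of the terms
$$(p_h(D)-D^2)u,\qquad(1-\Pi)W'(u),\qquad\Pi\big(W'(u)\cos2Kx\big)$$
is $O(h)$ in $H^{-1}$, the last one by an integration by parts. Therefore
$$-u''+W'(u)\to0\ \text{ in }H^{-1},\qquad F(u)=\int_0^L\Big(\frac12u'^2+W(u)\Big)+o(1).$$

Every sequence of translates of $u$ has a $C^1_{\rm loc}$ limit point. This is a finite-energy solution of $u''=W'(u)$, hence $\pm1$ or $\pm\tanh(x-c)$. It follows that the zeros of $u$ are simple, bounded in number, and at mutual distances tending to infinity. Suppose they cut $(0,L)$ into $n'$ intervals, and form $U_a$ with these zeros as centers. After a change of sign, $v=u-U_a\to0$ uniformly.

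The estimates for $e_a$ and $r_a$ hold for any fixed number of centers, so $-U_a''+W'(U_a)\to0$ in $H^{-1}$. Subtracting and testing with $v$ gives
$$\int v'^2+(4+o(1))v^2=6\int(1-U_a^2)v^2+o(\|v\|_{H^1}).$$
Since $1-U_a^2$ is bounded in $L^1$, we obtain $\|v\|_{H^1}\to0$. Thus $F(u)\to\frac43n'$, and the definition of the band forces $n'=n$.

Change $a$ by $o(1)$ so that $u-u_a$ is orthogonal to the $Z_i$. Then $(u-u_a,\sqrt L\,\nu',0)$ solves (3.12) and lies in the uniqueness ball. This proves (b). ∎

## 4. The mesh threshold and the number of spurious states

### 4.1. The threshold

We use the following consequence of the implicit function theorem, applied to $\Phi/\gamma$ in the variables $2Ka_i$. A *cell* is a cube of side $h/2$ with center $a^0\in(\frac h2\mathbb Z)^k$.

**(P)** There is $\eta>0$ with this property. If $|\nabla^j\tilde\Phi|\le\eta K^j\gamma$ on a cell for $j=1,2$, then $\Phi$ has exactly one critical point in the cell. This point is interior and nondegenerate, and its index is $\#\{i:a_i^0\in h\mathbb Z\}$.

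**Theorem 4.1.** *Let $p$ be admissible, let $k\ge1$, and let $N_k$ be given by (1.1). There are constants $C_0$ and $\beta_0$ such that the following hold for $\beta\ge\beta_0$.*

*(a) If $N\ge N_k+C_0\sqrt\beta$, then $\mathcal S_k$ consists of one pair $\pm\phi$. These states are nondegenerate of index $k$, and their interior zeros are $i/(k+1)+O(\beta^{-1/2})$, $1\le i\le k$.*

*(b) If $C_0\sqrt\beta\le N\le N_k-C_0\sqrt\beta$, then $\mathcal S_k$ contains at least two pairs of nondegenerate states of each index $0,1,\dots,k$.*

*Proof.* Put $\bar a_i=iL/n$, $\bar\varepsilon=e^{-\kappa L/n}$ and $Q=K^2\gamma/\bar\varepsilon$. Then
$$\log Q=\kappa L/n-\pi K+5\log K+\log\Theta,\qquad K=\pi N/L. \tag{4.1}$$
If $K\le L/(\pi n)$, then $\log Q\ge L/(2n)$. Otherwise $(\kappa-2)L=O(1/L)$. The function $2L/n-\pi K+5\log K$ is $O(1)$ at $K=\pi N_k/L$, and its slope is at most $-3$ for large $K$. Consequently, by increasing $C_0$ and $\beta_0$, we can make $Q$ as small as we wish in (a) and as large as we wish in (b).

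Let $B$ be the unit ball centered at $\bar a$. We have $\nabla\Psi(\bar a)=0$. On $B$, $\varepsilon$ is comparable to $\bar\varepsilon$ and $\nabla^2\Psi\le-c\bar\varepsilon I$.

(a) Since $\varepsilon\ge\bar\varepsilon$ everywhere, (3.10) gives
$$\nabla^j\Phi=\nabla^j\Psi+\big(o(1)+O(Q)\big)\varepsilon,\qquad j=1,2.$$
At a critical point, consecutive numbers $e^{-\kappa\ell_i}$ therefore differ by a small multiple of their maximum. All gaps are then nearly equal, so the point lies in $B$. On $B$ the Hessian of $\Phi$ is negative definite, and on $\partial B$ its gradient points inward. Thus $\Phi$ has exactly one critical point, a nondegenerate maximum. Apply Theorem 3.5(b).

(b) There is $a^*\in B$ with $\nabla\tilde\Phi(a^*)=o(K\gamma)$. Indeed, if $K\gamma\ge\bar\varepsilon$, take $a^*=\bar a$. Otherwise $\nabla\tilde\Phi$ points inward on $\partial B$, and we take an interior maximum of $\tilde\Phi$.

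Within distance $O(h)$ of $a^*$, (3.10) gives $|\nabla^2\tilde\Phi|\le(C/Q+o(1))K^2\gamma$. By integration, $|\nabla\tilde\Phi|\le(C/Q+o(1))K\gamma$ there. Hence (P) applies to a block of $4^k$ adjacent cells near $a^*$. Each index occurs at least twice in this block. ∎

### 4.2. Counting the states below the threshold

**Theorem 4.2.** *Let $p$ be admissible and let $k\ge1$. Suppose that*
$$\beta\to\infty,\qquad N/\sqrt\beta\to\infty,\qquad N/N_k\to t\in[0,1).$$

*(a) For $0\le j\le k$, the number of nondegenerate index-$j$ states in $\mathcal S_k$ is*
$$\big(2+o(1)\big)\frac{\big((1-t)N\big)^k}{j!\,(k-j)!}.$$
*The band contains only $o(N^k)$ other states.*

*(b) For each such $j$, the vectors $(x_1,\dots,x_k)$ of interior zeros of these states become uniformly distributed in the simplex*
$$x_{i+1}-x_i\ge\frac t{k+1},\qquad 0\le i\le k,\quad x_0=0,\quad x_{k+1}=1.$$

*(c) If $t>0$, the energies of any two states in $\mathcal S_k$ differ by at most $\exp\big(-(\frac{2t}{k+1}+o(1))\sqrt\beta\big)$.*

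*Proof.* Define $\ell_*$ by $e^{-\kappa\ell_*}=K\gamma$. Then $\ell_*\to\infty$ and $n\ell_*/L\to t$.

At a critical point, (3.10) gives $|\nabla\Psi|\le CK\gamma+o(\varepsilon)$. Some gap is at least $L/n>\ell_*$. Summing the differences $e^{-\kappa\ell_i}-e^{-\kappa\ell_{i-1}}$, we find $\varepsilon\le CK\gamma$. Thus all critical points satisfy $\ell\ge\ell_*-C_1$ for a constant $C_1$.

If $C_1$ is large enough, (P) applies to every cell in the simplex $\{\ell\ge\ell_*+C_1\}$. This simplex has volume $(1+o(1))((1-t)L)^k/k!$. The cell centers of index $j$ form $\binom kj$ cosets of $h\mathbb Z^k$. Taking the two signs into account, these cells give the count in (a) and the distribution in (b).

There remain $O(L^{k-1}h^{-k})=o(N^k)$ cells that meet $\{|\ell-\ell_*|\le C_1\}$. We show that each contains a bounded number of critical points. On a complex $h$-neighborhood of such a cell, $\nabla\tilde\Phi=O(K\gamma)$ and $\nabla^2\tilde\Phi=o(K^2\gamma)$. Use the variables $\theta_i=2Ka_i$ modulo $2\pi$. Along any sequence of these cells, a subsequence of the maps $\nabla\Phi/(2K\gamma)$ converges uniformly to $(c_i-\sin\theta_i)_{i=1}^k$, with constants $c_i$. The limit has isolated zeros. Rouché's theorem for holomorphic maps, on a polydisc containing the cell and having none of these zeros on its boundary, bounds the number of critical points. This completes (a) and (b).

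The set $\{\ell\ge\ell_*-C_1\}$ is convex, has diameter $O(L)$, and satisfies $|\nabla\Phi|\le CK\gamma$. By (3.7), the energies differ by $O(L^2K\gamma)$. Since $\pi K=(2t/n+o(1))\sqrt\beta$, (c) follows. ∎

## 5. Applications to computing excited states

### 5.1. Attractors of the CGAD

The idealized index-$j$ CGAD of [1, section 4.2], applied to $E_N$, is
$$\dot\phi=-(I-2P_j)\operatorname{grad}E_N(\phi).$$
Here the gradient is taken on the sphere, and $P_j$ is the spectral projection for the $j$ smallest eigenvalues of the projected Hessian $\hat H$. For $j=0$ this is the normalized gradient flow.

Near a nondegenerate index-$j$ state, the vector field is smooth and its linearization is $-|\hat H|$. The state is therefore exponentially attracting, in agreement with [1, Theorem 4.4]. Theorems 4.1 and 4.2 give the following corollary.

**Corollary 5.1.** *Let $p$ be admissible.*

*(a) Under the assumptions of Theorem 4.2, for every $0\le j\le k$, the idealized index-$j$ CGAD has at least $(2+o(1))((1-t)N)^k/(j!\,(k-j)!)$ attracting steady states in $\mathcal S_k$.*

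*(b) For large $C_0$ and $\beta$, and $C_0\sqrt\beta\le N\le N_2-C_0\sqrt\beta$, the discrete energy has a strict constrained local minimizer in $\mathcal S_2$ whose energy exceeds that of an index-$1$ state in $\mathcal S_1$.*

### 5.2. The first excited state

For $k=1$, one may impose the symmetry $\phi(1-x)=-\phi(x)$. This fixes the position of the layer, but the index on the full sphere can still be wrong. With $\Theta$ from (3.6), define
$$N^\sharp=\frac1{\pi^2}\Big[\beta+\frac52\sqrt\beta\log\beta+\Big(4+\log\frac{\Theta}{32\pi^5}\Big)\sqrt\beta\Big].$$
For the pseudospectral method, the last logarithm equals $-\log(24\pi^4)$.

**Theorem 5.2.** *Let $p$ be admissible and let $s>0$. If $\beta$ and $N/\sqrt\beta$ are sufficiently large in terms of $p$ and $s$, then $\mathcal S_1$ contains exactly one pair of antisymmetric states. In each of the following cases they are nondegenerate.*

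*(a) If $N$ is even, their index is $1$.*

*(b) If $N$ is odd and $N\le N^\sharp-s\sqrt\beta$, their index is $0$.*

*(c) If $N$ is odd and $N\ge N^\sharp+s\sqrt\beta$, their index is $1$.*

*Proof.* The map $u\mapsto-u(L-\cdot)$ preserves $F$ and sends $u_a$ to $u_{L-a}$. By uniqueness in (3.12), $\Phi(a)=\Phi(L-a)$, and the antisymmetric states correspond exactly to $a=L/2$. From (3.10) and $KL=\pi N$,
$$\Phi''(L/2)=-4\bar\varepsilon\big(32+(-1)^NQ+o(1+Q)\big).$$
This proves (a).

When $N-N^\sharp=O(\sqrt\beta)$, we have $\beta/L=L-4+o(1)$, and (4.1) gives
$$\log(Q/32)=-\pi^2(N-N^\sharp)/\sqrt\beta+o(1).$$
Outside a sufficiently wide window of this form, $Q$ is large for $N<N^\sharp$ and small for $N>N^\sharp$, as in the proof of Theorem 4.1. This proves (b) and (c). ∎

## 6. Concluding remarks

For real states in the one-dimensional box and large $\beta$, the selection of the $k$-th excited state by its Morse index survives discretization only when the number of grid points is of order $\beta$, among grids that resolve the layers. The first two terms of the threshold are the same for all admissible schemes. At a fixed positive fraction of the threshold, the spurious states have layers displaced by distances of order one, yet their energies agree up to an exponentially small error.

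The results concern exact arithmetic, and the constants $C_0$ and $\beta_0$ have not been made explicit. They make no claim about the accuracy of the energies tabulated in [1]. For very large $\beta$, both competing forces near the threshold lie below double precision. Other potentials, higher dimensions, nonuniform grids and other treatments of the cubic term are not covered. Some lattice models have no Peierls–Nabarro barrier [21], and it would be interesting to know whether such a discretization preserves the index with $O(\sqrt\beta)$ points.

## Appendix A. Proof of Lemma 3.1

*The kernel.* The function $p(\theta)/\theta^2$ is holomorphic and nonzero near $[-7\pi/4,7\pi/4]$, and it equals $1+O(\theta^2)$. Hence the zeros of $p_h+4$ in $|\operatorname{Im}\xi|\le3$ are the simple zeros $\pm\mathrm i\kappa$, with $\kappa=2+O(h^2)$ real, and, when $p$ is periodic, their translates by $2K\mathbb Z$. With (3.1), this gives
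$$|m|\le\frac C{1+|\xi|^2},\qquad|(\xi^2+4)m-1|\le C\min(1,h^2|\xi|^2), \tag{A.1}$$
both for $|\operatorname{Im}\xi|\le3/2$ and for $\operatorname{Im}\xi=3$.

Let $\hat\Gamma=m$. For $x\ge0$, move the inversion contour to $\operatorname{Im}\xi=3$. The pole $\mathrm i\kappa$ contributes $(\frac14+o(1))e^{-\kappa x}$, and the other poles contribute $o(1)e^{-\kappa x}$. On the new line, $m\to(\xi^2+4)^{-1}$ in $L^1$, and the inversion integral of this limit vanishes. Since $\Gamma$ is even,
$$\sup_x\big|e^{\kappa|x|}\Gamma(x)-\tfrac14\big|\to0. \tag{A.2}$$

*Existence.* Put $T=\tanh$ and $w=U-T$. Equation (3.2) reads $U=\Gamma*(6U-2U^3)$, or
$$w=f-\Gamma*\tilde S,\qquad\tilde S=-6\operatorname{sech}^2\!z\,w+6Tw^2+2w^3,\qquad\hat f=\big((\xi^2+4)m-1\big)\hat T, \tag{A.3}$$
where $\hat T=-\mathrm i\pi/\sinh(\pi\xi/2)$.

Let $\mathcal B$ be the space of odd functions that are real on $\mathbb R$, continuous on $|\operatorname{Im}z|\le\pi/4$ and holomorphic inside, with norm $\sup e^{3|\operatorname{Re}z|/2}|w|$. By (A.1) and a contour shift, $\|f\|_{\mathcal B}=O(h^2)$. By (A.2), $\Gamma\to\Gamma_0=\frac14e^{-2|x|}$ in $L^1(e^{3|x|/2}dx)$.

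The operator $w\mapsto\Gamma_0*(6\operatorname{sech}^2\!z\,w)$ is compact on $\mathcal B$ by the Arzelà–Ascoli theorem. A fixed vector is a decaying solution of $-w''+4w=6\operatorname{sech}^2\!x\,w$. It is thus a multiple of $\operatorname{sech}^2x$, and it vanishes because it is odd. The Fredholm alternative and the contraction principle now give a solution of (A.3) with $\|w\|_{\mathcal B}=O(h^2)$. It depends continuously on $h$, and so does $\sigma$.

*The tail.* We have $1-U=\Gamma*H$, where $H=2(1-U)^2(2+U)$ and $|H(z)|\le C\min(1,e^{-3\operatorname{Re}z})$. Hence
$$e^{\kappa z}(1-U(z))=\int e^{\kappa y}\Gamma(y)\,e^{\kappa(z-y)}H(z-y)\,dy$$
is bounded. By (A.2) and dominated convergence, its limit as $h\to0$ and $\operatorname{Re}z\to+\infty$ is the same as for $\Gamma_0$ and $T$, namely $2$. ∎

## Appendix B. Proof of Lemma 3.2

We keep the notation of Appendix A. For fixed $h$, (3.1) and (3.2) show that $\hat U$ has Gaussian decay. Thus $w$ is holomorphic for $|\operatorname{Im}z|<\pi/2$. For $0<d\le\pi/4$, a subscript $d$ denotes restriction to the line $z=x-\mathrm i(\pi/2-d)$. Then $\widehat{w_d}=e^{(\pi/2-d)\xi}\hat w$, the $L^2$ and $L^\infty$ norms of $w_d$ are continuous in $d$, and $|T_d|\le\cot d\le1/d$.

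*Step 1: estimates near the pole.* We prove that, for a large constant $\Lambda$,
$$\|w_d\|_2\le Ch^2d^{-5/2},\qquad\|w_d\|_\infty\le Ch^2d^{-3},\qquad\Lambda h\le d\le\pi/4. \tag{B.1}$$
Let $S=2(U^3-T^3)=\tilde S+6w$ and $M=m/(1-6m)$. By (A.1), there is a fixed $\xi_0$ such that, for $\xi\ge\xi_0$,
$$|M|\le C\xi^{-2},\qquad|M-(\xi^2-2)^{-1}|\le Ch^2,\qquad|M|\le1.1\,\xi^{-2}+Ch^2.$$
For these frequencies, (3.2) gives
$$\widehat{w_d}=O(h^2\xi^2e^{-d\xi})-M\widehat{S_d}. \tag{B.2}$$
By Lemma 3.1, $|\hat w|\le Ch^2e^{-\pi|\xi|/4}$. So the frequencies $\xi\le\xi_0$ contribute $O(h^2)$ to the $L^1$ and $L^2$ norms of $\widehat{w_d}$.

Suppose that $\|w_d\|_\infty\le0.1/d$ on an interval $[d_1,\pi/4]$ with $d_1\ge\Lambda h$. Let $Y$ be the maximum of $d^{5/2}\|w_d\|_2$ on this interval. Then $\|S_d\|_2\le6(1.1)^2Yd^{-9/2}$. Apply Minkowski's inequality in $L^2(\xi\ge\xi_0)$ to
$$\xi^{-2}\widehat{S_d}=\int_d^\infty(s-d)\,e^{(\pi/2-s)\xi}\hat S\,ds.$$
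The part $s\ge\pi/4$ contributes $O(h^2)$, and $\int_d^\infty(s-d)s^{-9/2}ds=\frac4{35}d^{-5/2}$. Thus (B.2) yields
$$Y\le Ch^2+\Big(\frac{24}{35}(1.1)^3+C\Lambda^{-2}\Big)Y.$$
Since $\frac{24}{35}(1.1)^3<0.92$, we get $Y\le Ch^2$, with $C$ independent of large $\Lambda$.

Next estimate $\|\widehat{w_d}\|_1$ by the Cauchy–Schwarz inequality. For $\xi_0\le\xi\le1/d$, use the bound on $Y$. For larger $\xi$, use (B.2) and $|M|\le C\xi^{-2}$. The result is
$$\|w_d\|_\infty\le Ch^2d^{-3}\le C\Lambda^{-2}/d.$$
For large $\Lambda$ this improves the assumed bound, which holds strictly at $d=\pi/4$. Continuity in $d$ proves (B.1).

*Step 2: pointwise bounds.* By (B.1), $\|\tilde S_d\|_1\le Ch^2d^{-4}$. Put $g=\frac{\mathrm i}{2\pi}e^{\pi\xi/2}\hat w$. For $\xi\ge1$, take $d=\max(1/(2\xi),\Lambda h)$ in (A.3). This gives
$$|g(\xi)|\le C\min(1,h^2\xi^2)e^{\Lambda h\xi},\qquad|\widehat{\tilde S}(\xi)|\le C\xi^2e^{\Lambda h\xi-\pi\xi/2}.$$
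Since $W'(U)=T''+\tilde S+4w$, (3.4) follows.

Define $B_h(\theta)=\mathbf 1_{\theta>0}+g(\theta/h)$. We have
$$|B_h(\theta)-1|\le C(\theta+h)^2,\qquad0<\theta\le\pi. \tag{B.3}$$
Moreover, $|B_h|\le Ce^{\Lambda\theta}$ for $\theta>0$, and $|B_h|\le Ch^2e^{\theta/h}$ for $\theta<0$. Negative arguments therefore contribute only $o(1)$ to $B_h*B_h*B_h$ on $[0,\pi]$.

*Step 3: the limit.* Take $d=\Lambda h$ and $\zeta=x+\mathrm id$. Then $T_d=\coth\zeta$, and both $\coth\zeta-\zeta^{-1}$ and $(1+x^2)(\sinh^{-2}\zeta-\zeta^{-2})$ are bounded. By (B.1),
$$\tilde S_d=2\big[(\zeta^{-1}+w_d)^3-\zeta^{-3}\big]+O_{L^1}(h^{-1}).$$
The Fourier transform of $\zeta^{-1}+w_d$ is $-2\pi\mathrm i\,e^{-d\xi}B_h(h\xi)$. Substitute this in (A.3) at $\xi=\theta/h$, where $m=(1+o(1))h^2/p(\theta)$. We obtain
$$p\,B_h=2B_h*B_h*B_h+o(1) \tag{B.4}$$
locally uniformly on $(0,\pi]$.

Let $\Delta(\theta)=\limsup_{h,h'\to0}\sup_{(0,\theta]}|B_h-B_{h'}|$. By (B.3), $\Delta(\theta)\le C\theta^2$. Subtracting two copies of (B.4) and factoring the difference of the convolution cubes gives
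$$\Delta(\theta)\le(6+C\theta^2)\int_0^1(1-r)\Delta(r\theta)\,dr.$$
Since $6\int_0^1(1-r)r^2dr=\frac12$, the supremum of $\Delta(\theta)/\theta^2$ over a short interval $(0,\theta_0]$ is zero. Grönwall's inequality then gives $\Delta=0$ on $(0,\pi]$.

Hence $B_h$ converges uniformly on $(0,\pi]$ to a continuous solution $b$ of (3.3). The same argument proves uniqueness. The function $b$ has no first zero, because $b*b*b$ would be positive there. Finally,
$$\frac{\mathrm i}{2\pi}e^{\pi\xi/2}\hat U(\xi)=B_h(h\xi)+O(e^{-\pi\xi}),\qquad\xi\ge1,$$
which proves (3.5). ∎
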